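# Projected Averages for General Invariant Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Rohwer showed that, when generalisation is measured by a $\delta$-divergence, the posterior can be replaced by one positive measure whose projection onto any model is the optimal estimate in that model. We determine how far this extends among all divergences which are invariant under sufficient statistics. Neither differentiability nor additivity over sample points is assumed.

On $N$ sample points, the optimal estimates in all models can be recovered from $o(N^{r+1})$ continuous statistics of the posterior if and only if the divergence is a polynomial of degree at most $r$ in the integrals $\int p^\delta q^{1-\delta}\log^j(p/q)$, with $\delta$ complex. Posterior averages are then the smallest such summary, up to a bounded number of coordinates. For $r=1$ the ideal estimate is again one positive measure, on finitely many copies of the sample space.

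An approximate theorem holds for every invariant divergence which is continuous in total variation. Any model can be fitted to the same $k$ draws from the posterior with expected excess error at most $10\,\omega(k^{-1/2})$, where $\omega$ is a modulus of continuity of the divergence. The bound does not depend on the sample space, the posterior or the model, and its order is optimal for every $\omega$.

# 1 Introduction

Training a network selects a distribution $q$ from a model $\mathcal Q$, on the basis of data $z$ generated by an unknown distribution $p$. Given a prior and a divergence $D$, the generalisation error of $q$ is the posterior average

$$E(q|z):=\langle D(p,q)\rangle_z. \tag{1.1}$$

Zhu and Rohwer [ZR95] studied this quantity for the $\delta$-divergences

$$D_\delta(p,q)=\int\frac{\delta p+(1-\delta)q-p^\delta q^{1-\delta}}{\delta(1-\delta)}, \tag{1.2}$$

with limits taken at $\delta=0,1$. Their Projected Average Theorem states that

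$$E(q|z)=E(\widehat p|z)+D_\delta(\widehat p,q),\qquad \widehat p^{\,\delta}=\langle p^\delta\rangle_z. \tag{1.3}$$

Thus inference can be finished before the model is chosen. The posterior is reduced to the ideal estimate $\widehat p$, which is then projected onto whichever model is available.

The argument for using $D_\delta$ is invariance. But total variation, the Jensen–Shannon divergence, the Fisher–Rao distance and many others are also invariant. What takes the place of the ideal estimate for them?

Later work has concentrated on identities of the form (1.3). They hold for Bregman divergences in suitable coordinates [BGW05, Ama07], and the associated projections have been developed for Banach spaces and operator algebras [Kos25]. In the converse direction, Amari [Ama09] showed that the $\delta$-divergences are the only decomposable Bregman divergences on positive measures which are also $f$-divergences. Jiao et al. [JCN$^+$14] removed decomposability when the coordinates are the probabilities themselves. Heskes [Hes25] showed, without assuming invariance, that a clean bias–variance decomposition forces a Bregman divergence in some coordinates.

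These converses concern a single ideal estimate. They leave open whether two estimates would suffice, or a covariance matrix, or some nonlinear summary of the posterior.

We allow any continuous summary and ask only that it identify an optimal estimate in each model. Let $d_N$ be the least dimension of such a summary on $N$ sample points. It will be shown that $d_N$ either grows faster than every power of $N$ or has exact order $N^r$ for an integer $r$, and the divergences belonging to each $r$ will be listed (Theorem 5.4). When $r=1$ there is an integer $k$ with $k(N-1)\le d_N\le kN$, and an identity like (1.3) holds on $k$ copies of the sample space (Theorem 3.1). The theorem of Zhu and Rohwer is the case $r=k=1$.

The nearest precedent for this classification is Dynkin's description of location families with finite dimensional sufficient statistics [Dyn51], where exponential polynomials also appear. The definition of $d_N$ is in the spirit of elicitation complexity [FK21].

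The classification excludes most familiar divergences. However, once a small error is allowed, a fixed number of ideal estimates suffices on every sample space, for every continuous invariant divergence (Theorem 6.2). Such a collection is usually called a coreset. Coresets of dimension-free size are known for powers of Euclidean distance [CSS21], while the bounds of [LBK16] for Bregman divergences and of [CK25] for $\ell_1$ depend on the dimension. Those results concern relative error for particular losses. Ours concerns additive error, and uses only invariance and continuity.

# 2 Invariant Divergences — Basic Concepts

Until §6 the sample spaces are finite. Let $\mathcal P_N$ be the space of strictly positive distributions on $N$ points.

An *invariant function* is a family of continuous functions $D:\mathcal P_N\times\mathcal P_N\to\mathbb R$, $N\ge1$, whose value is unchanged when the points are relabelled, and when a point is split in the same proportions under $p$ and $q$. This is Čencov's notion of invariance [Cen82], and it is implied by the data processing inequality. An *invariant divergence* is an invariant function which is non-negative and vanishes exactly when $p=q$.

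Write $[x]$ for the unit mass at $x>0$. Merging points with equal likelihood ratios shows that

$$D(p,q)=F(\nu_{p,q}),\qquad \nu_{p,q}:=\sum_i q_i\,[p_i/q_i]. \tag{2.1}$$

Here $F$ is defined on the convex set $\mathcal M$ of finitely supported probability measures on $(0,\infty)$ with mean one. For finite $X$, let $\mathcal M_X$ be the polytope of those supported in $X$. Then $F$ is continuous on the measures with support exactly $X$. It need not be continuous on the boundary of $\mathcal M_X$, as the example $\max_i\log(p_i/q_i)$ shows.

For a finitely supported signed measure $\pi$ on $\mathcal P_N$, put $R_\pi(q):=\int D(p,q)\,\pi(dp)$. When $\pi$ is the posterior, this is $E(q|z)$. Since likelihoods are positive, every finitely supported probability measure $\pi$ is the posterior of some prior.

**Definition 2.1 (Summary)** A *summary of dimension $d$* is a map $S$ from finitely supported probability measures on $\mathcal P_N$ to $\mathbb R^d$ with the following properties.

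1. On the measures carried by any fixed finite set, $S$ is continuous in the weights.
2. For every finite model $\mathcal Q\subset\mathcal P_N$, some minimiser of $R_\pi$ on $\mathcal Q$ can be chosen as a function of $S(\pi)$.

The least such $d$ is denoted $d_N$. It is infinite if there is no summary.

Continuity only serves to prevent many real numbers from being encoded in one. No regularity is required of the rule which chooses the minimiser.

**Definition 2.2 (Degree and order)** An *exponential polynomial* is a real function on $(0,\infty)$ which is a finite complex linear combination of functions $x^\delta\log^jx$, with $\delta\in\mathbb C$ and integers $j\ge0$. For any function $f$, and positive measures $p,q$, put

$$A_f(p,q):=\sum_i q_i f(p_i/q_i). \tag{2.2}$$

An invariant function has *degree at most $r$* if it is a real polynomial of degree at most $r$ in finitely many $A_f$, each $f$ being an exponential polynomial. The same expression must hold for all $N$. The least such $r$ is the *degree*.

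A divergence of degree one is a single $A_f$. Its *order* is the dimension of the span of the dilates $x\mapsto u(tx)$ of the function $u(x):=x^2f''(x)$.

For $D_\delta$ we have $u(x)=x^\delta$. Conversely, a continuous real function whose dilates span a line is a multiple of a real power. Hence the divergences of order one are exactly $cD_\delta$, with $c>0$ and $\delta\in\mathbb R$.

# 3 Ideal Estimates on Copies of the Sample Space

Let $D=A_f$ have order $k$. Choose a basis $u_1,\dots,u_k$ for the span of the dilates of $u$, and write $u(a/b)=\sum_j u_j(a)v_j(b)$. Both families $u_j$ and $v_j$ are analytic and linearly independent. Since

$$\partial_a\partial_b\,\big(bf(a/b)\big)=-u(a/b)/a,$$

integration gives

$$bf(a/b)=\alpha(a)+\beta(b)-\theta(a)\cdot\eta(b),\qquad \theta_j'(a)=u_j(a)/a,\quad \eta_j'=v_j, \tag{3.1}$$

for some functions $\alpha,\beta$. For $D_\delta$ one may take $\theta=a^\delta/\delta$ and $\eta=b^{1-\delta}/(1-\delta)$, the usual dual coordinates.

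In [ZR95] the identity (1.3) is obtained by enlarging the space of distributions to the positive measures. For higher order we also enlarge the sample space.

**Theorem 3.1 (Projected Average Theorem of order $k$)** *Let $D=A_f$ have order $k$. Consider a posterior on $\mathcal P_N$ under which all $\alpha(p_i)$ and $\theta(p_i)$ are integrable. There are weights $w_{il}\ge0$ with $\sum_{l=1}^kw_{il}=1$, and a positive measure $\widehat p$ on $\{1,\dots,N\}\times\{1,\dots,k\}$, such that*

$$E(q|z)=c+D(\widehat p,Wq),\qquad (Wq)_{il}:=w_{il}q_i, \tag{3.2}$$

*for every strictly positive measure $q$, with $c$ independent of $q$. Points of zero weight are omitted. Both $W$ and $\widehat p$ depend only on the $kN$ averages $\langle\theta_j(p_i)\rangle_z$.*

***Proof:*** The vector $\langle\theta(p_i)\rangle_z$ lies in the convex hull of the curve $\theta((0,\infty))\subset\mathbb R^k$. By the Fenchel–Bunt theorem, each point in the convex hull of a connected subset of $\mathbb R^k$ is a convex combination of $k$ of its points. So write

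$$\langle\theta(p_i)\rangle_z=\sum_{l=1}^k w_{il}\theta(a_{il}),\qquad \widehat p_{il}:=w_{il}a_{il}.$$

By (3.1),

$$D(\widehat p,Wq)=\sum_{i,l}w_{il}\alpha(a_{il})+\sum_i\beta(q_i)-\sum_i\langle\theta(p_i)\rangle_z\cdot\eta(q_i).$$

This differs from $E(q|z)$ by a term which does not involve $q$. □

The map $W$ only splits points, so $W\mathcal Q$ is statistically equivalent to $\mathcal Q$. The optimal estimate in any model is therefore obtained by projecting $\widehat p$ onto this copy of the model. For $D_\delta$ the map $W$ is the identity, and putting $q=\widehat p$ gives $c=E(\widehat p|z)$. This recovers (1.3).

**Example 3.1** The Jeffreys divergence $D_0+D_1$ has order two. The convex function with $f(1)=f'(1)=0$ and $x^2f''(x)=x^{1/2}(1+\cos\log x)$ defines a divergence of order three. It obeys the data processing inequality. It is not a positive mixture of $\delta$-divergences, since $f''$ has zeros.

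# 4 Averages Are Nearly Minimal Summaries

Let $V_N$ be the linear span of the functions $D(p,\cdot)$, $p\in\mathcal P_N$. Permutations of the sample points act on $V_N$. Let $V_N^0$ be the subspace of functions whose average over all permutations is zero.

The next proof uses the Borsuk–Ulam theorem: a continuous map from the sphere $S^d$ to $\mathbb R^d$ takes equal values at some antipodal pair. Its use for bounding continuous encodings follows [DHM89].

**Theorem 4.1** *For every invariant divergence,*

$$\dim V_N^0\le d_N\le\dim V_N. \tag{4.1}$$

*When $\dim V_N$ is finite, there is a summary of that dimension consisting of posterior averages.*

***Proof:*** The coordinates of $R_\pi$ in a basis of $V_N$ are averages over $\pi$, and they determine $R_\pi$. This gives the upper bound.

Suppose that $S$ is a summary of dimension $d<\dim V_N^0$. Choose signed measures $\sigma_0,\dots,\sigma_d$ such that the $R_{\sigma_i}$ are linearly independent members of $V_N^0$. Subtracting from $\sigma_i$ its average over permutations leaves $R_{\sigma_i}$ unchanged. We may thus assume that each $\sigma_i$ has total mass zero.

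Let $\pi_0$ be uniform on a finite, permutation invariant set containing their supports. For a small $\epsilon>0$, all the measures

$$\pi_v:=\pi_0+\epsilon\sum_iv_i\sigma_i,\qquad v\in S^d,$$

are probability measures. For some $v$ we have $S(\pi_v)=S(\pi_{-v})$.

The function $\phi:=\sum_i v_iR_{\sigma_i}$ is a non-zero member of $V_N^0$. Hence $\phi(q)<\phi(q')$ for some $q$ and some permutation $q'$ of $q$. But $R_{\pi_0}(q)=R_{\pi_0}(q')$. In the model $\{q,q'\}$, the unique optimal estimate is therefore $q$ under $\pi_v$ and $q'$ under $\pi_{-v}$. This is a contradiction. □

**Corollary 4.2** *If $D$ has degree at most $r$, then $\dim V_N=O(N^r)$ and $d_N=\dim V_N-O(1)$. If $D$ has order $k$, then $k(N-1)\le d_N\le kN$ for all $N\ge3$.*

***Proof:*** For an exponential polynomial $f$, the function $bf(a/b)$ is a finite sum of products of a function of $a$ and a function of $b$. So $V_N$ lies in the span of the products

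$$\psi_{l_1}(q_{i_1})\cdots\psi_{l_j}(q_{i_j}),\qquad 0\le j\le r,$$

where the $\psi_l$ come from a fixed finite list. There are $O(N^r)$ such products. The average of one of them over permutations depends only on $l_1,\dots,l_j$ and on which indices $i_1,\dots,i_j$ coincide. Hence $\dim V_N-\dim V_N^0$ is bounded, and (4.1) gives the first assertion. The bound on $\dim V_N$ holds for any invariant function of degree at most $r$.

For order $k$, the upper bound follows from Theorem 3.1. Let $\tau$ exchange $q_1$ and $q_2$. By (3.1),

$$D(p,\tau q)-D(p,q)=\big(\theta(p_1)-\theta(p_2)\big)\cdot\big(\eta(q_1)-\eta(q_2)\big).$$

The first factors span $\mathbb R^k$, because the $\theta_j'$ are analytic and independent. Thus $V_N^0$ contains the $k(N-1)$ functions $\eta_j(q_i)-\eta_j(q_N)$, $i<N$.

A linear relation among these has the form $\sum_i\phi_i(q_i)=0$, where each $\phi_i$ is a combination of the $\eta_j$ and $\sum_i\phi_i=0$. Moving mass between two points gives $\phi_i'(q_i)=\phi_l'(q_l)$. As $N\ge3$, the two arguments vary independently, so all the $\phi_i'$ equal one constant. This constant is zero because their sum is zero. Independence of the $\eta_j'$ now shows that the relation is trivial. □

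# 5 Invariant Divergences — Classification

We now show that a small summary forces finite degree. The basic operation is to exchange two masses of $q$ while keeping $p$ fixed.

Suppose two points have masses $a,a'$ under $p$ and $b,b'$ under $q$. The exchange adds to $\nu_{p,q}$ the *swap*

$$h(a,a';b,b'):=h^+-h^-,\qquad h^-:=b[a/b]+b'[a'/b'],\quad h^+:=b'[a/b']+b[a'/b]. \tag{5.1}$$

We allow any positive parameters, and call the four ratios the *points* of the swap. Scaling all four parameters scales $h$, and exchanging $b,b'$ reverses its sign. So every real multiple of a swap is a swap.

Let $\mathcal E$ be the space of finitely supported signed measures on $(0,\infty)$ with mass and first moment zero. It contains all swaps. Direct expansion gives

$$e_x:=[x]-(2-x)[1]-(x-1)[2]=2\,h(1,x;1,\tfrac12)+x\,h(1,2;\tfrac1x,1). \tag{5.2}$$

Moreover,

$$v=\sum_ic_i[x_i]\in\mathcal E\quad\Longrightarrow\quad v=\sum_ic_ie_{x_i}. \tag{5.3}$$

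Hence every member of $\mathcal E$ is a sum of swaps.

Put $\Delta_vF(\nu):=F(\nu+v)-F(\nu)$. We say that swaps $h_1,\dots,h_j$ *fit in* $\nu\in\mathcal M$ if $\nu-\sum_ih_i^-$ is a non-zero positive measure.

The following lemma is an elementary instance of the gaps between dimensions of representations of symmetric groups [Ras77].

**Lemma 5.1** *Suppose that $\Delta_{h_1}\cdots\Delta_{h_j}F(\nu)\ne0$ for some $j\ge1$ swaps which fit in $\nu$. Then $\liminf_N N^{-j}\dim V_N^0\ge 2^{-j}/j!$.*

***Proof:*** Let $N_0$ be the number of atoms of $\nu-\sum_ih_i^-$. Take $N$ so large that $m:=\lfloor(N-N_0)/2\rfloor\ge j$. Represent $\nu$ as $\nu_{p,q}$, using a pair of points for each swap and one point for each remaining atom. Split one of the latter points into equal parts so that there are $N$ points in all. Use $2(m-j)$ of these parts to form $m-j$ further pairs.

Let $\tau_i$ act on functions by exchanging the $i$th pair, and define

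$$\phi:=\prod_{i\le j}(\tau_i-1)\prod_{j<i\le m}(\tau_i+1)\,D(p,\cdot).$$

Then $\phi(q)=2^{m-j}\Delta_{h_1}\cdots\Delta_{h_j}F(\nu)\ne0$. Also $\tau_i\phi=-\phi$ for $i\le j$, and $\tau_i\phi=\phi$ for $i>j$. In particular $\phi\in V_N^0$.

Permuting the pairs gives $\binom mj$ non-zero joint eigenfunctions of $\tau_1,\dots,\tau_m$ with different patterns of eigenvalues. They are linearly independent. □

We next use Fréchet's characterisation of polynomials [Fre09] in its local form. A continuous function on an open interval is a polynomial of degree at most $r$ if, near each point, its differences of order $r+1$ vanish for all small steps.

**Lemma 5.2** *Suppose that $\Delta_{h_1}\cdots\Delta_{h_{r+1}}F(\nu)=0$ whenever the swaps fit in $\nu$. Then $F$ is a polynomial of degree at most $r$ on every $\mathcal M_X$, including its boundary.*

***Proof:***

1. Let $\nu$ have support $X$, and let $v$ be a sum of swaps $h_l$ with all their points in $X$. The operator $\Delta_{sv}$ is a sum of translates of the operators $\Delta_{sh_l}$. For small $s>0$, any $r+1$ of the swaps $sh_l$, with repetitions allowed, fit in every member of $\mathcal M_X$ near $\nu$. Hence $\Delta_{sv}^{r+1}F=0$ near $\nu$. It follows that $F(\nu+tv)$ is a polynomial of degree at most $r$ on the interval where all the weights on $X$ stay positive.

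2. Let $h$ be a swap with $h^-$ carried by the support of $\nu$. We claim that $F(\nu+th)\to F(\nu)$ as $t\downarrow0$. For small $t>0$, the support of $\nu+th$ is fixed and contains the points of $h$. By step 1, $F(\nu+th)$ is then a polynomial $P(t)$ of degree at most $r$. Also $r+1$ copies of $th$ fit in $\nu$, so $\Delta_{th}^{r+1}F(\nu)=0$. Comparison with the same identity for $P$ gives $F(\nu)=P(0)$.

3. Let $\nu_0,\nu_1\in\mathcal M$ have a common atom $x$, and put $\nu_s:=(1-s)\nu_0+s\nu_1$. Write $\nu_1-\nu_0$ as a sum of swaps. Let $Y$ be a finite set containing their points and both supports. The swap $g_y:=h(x,y;1,y/x)$ has $g_y^-$ concentrated at $x$, while $g_y^+$ charges $y$. For small $t_y>0$, the measures
$$\nu_s+\sum_{y\in Y}t_yg_y,\qquad 0\le s\le1,$$
therefore have one common support, which contains $Y$. By step 1, $F$ is a polynomial of degree at most $r$ along this segment. Let the $t_y$ tend to zero one at a time, using step 2. Pointwise limits preserve the bound on the degree, so $F(\nu_s)$ is such a polynomial on $[0,1]$.

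4. If $\nu_0,\nu_1$ have no common atom, form $g_y$ from an atom $x$ of $\nu_0$ and an atom $y$ of $\nu_1$. Apply step 3 to $\nu_0+tg_y$ and $\nu_1$. Letting $t\downarrow0$ and using step 2 gives the same conclusion for $F(\nu_s)$.

Thus $F$ has degree at most $r$ on every segment. On a small cube in the relative interior of $\mathcal M_X$, it is polynomial in each coordinate, and hence a polynomial. Its restrictions to lines bound the total degree by $r$. Segments from the centre of the cube extend the formula to all of $\mathcal M_X$. □

It remains to identify the coefficients. The passage from finite rank to exponential polynomials is the classical argument for the Levi-Civita equation [LC13].

**Lemma 5.3** *Let $D$ be an invariant function for which $F$ is a polynomial of degree at most $r$ on every $\mathcal M_X$. Suppose that $\dim V_N^0<\infty$ for some $N\ge2r+1$. Then $D$ has degree at most $r$.*

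***Proof:*** We use induction on $r$. For $r=0$ the function is constant.

Let $r\ge1$. The polynomials on the sets $\mathcal M_X$ extend consistently to their affine hulls. Their terms of degree $r$ define a symmetric $r$-linear form $B$ on $\mathcal E$, with

$$\Delta_{v_1}\cdots\Delta_{v_r}F=r!\,B(v_1,\dots,v_r).$$

For $\mathbf a=(a_1,a_1',\dots,a_r,a_r')$, and similarly $\mathbf b$, put

$$\Gamma(\mathbf a,\mathbf b):=B(h_1,\dots,h_r),\qquad h_i:=h(a_i,a_i';b_i,b_i').$$

Suppose first that $\mathbf a$ and $\mathbf b$ each have sum less than one. Complete them to $p,q\in\mathcal P_N$ by spreading the remaining masses equally over $N-2r$ points. Then $r!\,\Gamma(\mathbf a,\mathbf b)$ is the value at $q$ of

$$\prod_{i\le r}(\tau_i-1)D(p,\cdot)\in V_N^0.$$

So $\Gamma$ is continuous, and every matrix $[\Gamma(\mathbf a^{(i)},\mathbf b^{(j)})]$ has rank at most $\dim V_N^0$. By homogeneity both statements hold for all positive arguments. The functions $\Gamma(\cdot,\mathbf b)$ therefore span a finite dimensional space $U$.

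Let $T_y$ act on functions of $\mathbf a$ by multiplying $a_1,a_1'$ by $e^y$. It preserves $U$, since

$$h(e^ya,e^ya';b,b')=e^y\,h(a,a';e^{-y}b,e^{-y}b').$$

This is a continuous one-parameter group on $U$. Let $\chi$ be the characteristic polynomial of its generator. Then $\chi(\partial_y)$ annihilates $T_y\Gamma(\cdot,\mathbf b)$ for every $\mathbf b$. By linearity, this remains true when $h_2,\dots,h_r$ are replaced by arbitrary members of $\mathcal E$.

Define $K(x_1,\dots,x_r):=B(e_{x_1},\dots,e_{x_r})$. It is symmetric, and continuous by (5.2). By (5.3),

$$B(v_1,\dots,v_r)=\int K\,dv_1\cdots dv_r. \tag{5.4}$$

Fix $x_2,\dots,x_r$ and put $g(y):=K(e^y,x_2,\dots,x_r)$. Taking $h_1=h(1,e^s;e^{-t},1)$, we find that $\chi(\partial_y)$ annihilates

$$e^{-t}g(y+s+t)-e^{-t}g(y+t)-g(y+s)+g(y).$$

Divide by $st$ and let $s,t\to0$ in the sense of distributions. This gives

$$\chi(\partial)\,\partial(\partial-1)\,g=0. \tag{5.5}$$

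Written in the variable $x=e^y$, the real solutions of (5.5) form a finite dimensional space $\mathcal F$ of exponential polynomials. The kernel $K$ belongs to $\mathcal F$ in each variable separately, so $K\in\mathcal F^{\otimes r}$.

Consequently $G(\nu):=\int K\,d\nu^{\otimes r}$ defines an invariant function of degree at most $r$. By (5.4), $F-G$ is a polynomial of degree at most $r-1$ on every $\mathcal M_X$. Its space $V_N^0$ is finite dimensional, by the hypothesis and the proof of Corollary 4.2. The induction hypothesis completes the proof. □

**Theorem 5.4 (Classification Theorem)** *For an invariant divergence $D$ and an integer $r\ge0$, the following are equivalent.*

1. *$\liminf_N d_N/N^{r+1}=0$.*
2. *$D$ has degree at most $r$.*
3. *The whole function $E(\cdot|z)$ on $\mathcal P_N$ is a linear function of $O(N^r)$ posterior averages.*

***Proof:*** Assume 1. By Theorem 4.1 and Lemma 5.1, the hypothesis of Lemma 5.2 holds. Also $\dim V_N^0$ is finite for infinitely many $N$. Lemmas 5.2 and 5.3 give 2. Corollary 4.2 shows that 2 implies 3. The averages in 3 form a summary, so 3 implies 1. □

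**Corollary 5.5** *Let $D$ be an invariant divergence.*

1. *If $D$ has degree $r$, then $d_N$ has exact order $N^r$. If it has no finite degree, then $d_N/N^r\to\infty$ for every $r$.*
2. *If $\liminf d_N/N^2=0$, then $D$ has some order $k$, and the projection formula (3.2) holds.*
3. *If $\liminf d_N/N<2$, then $D=cD_\delta$ for some $c>0$ and $\delta\in\mathbb R$.*
4. *If $D=A_f$ for a continuous $f$ which is not an exponential polynomial, then $d_N=\infty$ for every $N\ge3$.*

***Proof:*** Parts 1 and 2 follow directly from the theorem. In part 3, Corollary 4.2 forces $k=1$.

In part 4, $F$ is affine. If $d_N$ were finite, Theorem 4.1 and Lemma 5.3 would give $A_f=A_g$ on distributions, for an exponential polynomial $g$. Then $f-g$ would annihilate every $e_x$, and so would be affine. This contradicts the assumption on $f$. □

**Example 5.1** Total variation and the Jensen–Shannon divergence have no finite dimensional summary even on three points. In the first case $f$ is not differentiable. In the second, $x^2f''$ is proportional to $x/(1+x)$, which is not entire in $\log x$.

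**Example 5.2** For a test sample of size $r$ and $\delta\ne0,1$, the divergence $D_\delta(p^{\otimes r},q^{\otimes r})$ has degree $r$. It needs of order $N^r$ statistics. The Fisher–Rao distance $2\arccos\sum_i\sqrt{p_iq_i}$ is not polynomial along segments of $\mathcal M$, so it has no summary of polynomial size.

**Example 5.3** Finiteness of every $d_N$ does not imply finite degree. Let $H_j(\nu):=\det[\int x^{a+b}d\nu]_{a,b=0}^j$, and take $F=\sum_{j\ge1}H_j$. Each term is non-negative, $H_1$ is the $\chi^2$ divergence, and $H_j$ vanishes on $\mathcal P_N\times\mathcal P_N$ for $j\ge N$. So every $d_N$ is finite. On $j+1$ fixed atoms, $H_j$ is a positive multiple of the product of their weights, so the degrees are unbounded.

# 6 Approximate Ideal Estimates on General Sample Spaces

In this section $Z$ is any standard Borel space with a $\sigma$-finite base measure, and $\mathcal P$ consists of all probability densities on $Z$. Write $\mathrm{TV}(p,q):=\frac12\int|p-q|$.

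Since densities may now vanish, we replace $\nu_{p,q}$ by Blackwell's standard measure $m_{p,q}$ [Bla51]. This is the law of $q/(p+q)$ under $(p+q)/2$. It is a probability measure on $[0,1]$ with mean $1/2$. Put

$$C_{p,q}(s):=2\,m_{p,q}((s,1]),\qquad 0\le s\le1. \tag{6.1}$$

A divergence is now called *invariant* if it is a function of $m_{p,q}$, the same on all sample spaces. It is called *continuous* if it is finite and jointly continuous in total variation. This includes all bounded $f$-divergences, the Fisher–Rao distance, and divergences which are continuous functions of these.

Let $\omega$ be continuous, concave and non-decreasing, with $\omega(0)=0$. We call it a *modulus* for $D$ if

$$|D(p,q)-D(p',q')|\le\omega\big(\|C_{p,q}-C_{p',q'}\|_1\big). \tag{6.2}$$

**Lemma 6.1** *Every continuous invariant divergence has a modulus. A function $\omega$ as above is a modulus whenever*

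$$|D(p,q)-D(p',q')|\le\omega\big(\mathrm{TV}(p,p')+\mathrm{TV}(q,q')\big) \tag{6.3}$$

*for all densities on $[0,1]$.*

***Proof:*** A probability measure on $[0,1]$ with mean $1/2$ and quantile function $t$ is the standard measure of $p=2(1-t)$, $q=2t$. For two such representations,

$$\mathrm{TV}(p,p')+\mathrm{TV}(q,q')=2\|t-t'\|_1=\|C_{p,q}-C_{p',q'}\|_1.$$

This proves the second assertion. The last expression is twice the Wasserstein distance $W_1$ between the standard measures. So a continuous $D$ is a continuous function on a compact metric space. The least concave majorant of its modulus of continuity satisfies (6.2). □

The next proof begins with symmetrisation and Gaussian comparison, as used for vector-valued function classes in [BM02, Mau16]. Invariance lets us choose the comparison process so that it is a Brownian motion at each sample point. We use three standard facts.

- For independent $p_1,\dots,p_k$ with the law of $p$, independent standard Gaussians $\gamma_i$, and a countable uniformly bounded class of functions $g$,
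$$\mathbb E\sup_g\pm\Big(\frac1k\sum_i g(p_i)-\mathbb Eg(p)\Big)\le\frac{\sqrt{2\pi}}k\,\mathbb E\sup_g\sum_i\gamma_ig(p_i). \tag{6.4}$$
- If centred Gaussian processes on a countable set satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$, then $\mathbb E\sup X\le\mathbb E\sup Y$. This is the Sudakov–Fernique inequality [Ver18].
- A Brownian motion $W$ with variance $v$ per unit time satisfies $\mathbb E\sup_{s\ge0}(W(s)-\lambda s)=v/(2\lambda)$ for $\lambda>0$.

Write $\operatorname{osc}:=\sup-\inf$.

**Theorem 6.2 (Approximate Projected Average Theorem)** *Let $D$ be an invariant divergence with modulus $\omega$. Let $p_1,\dots,p_k$ be independent draws from any posterior on $\mathcal P$. Then*

$$\mathbb E\,\operatorname*{osc}_{q\in\mathcal P}\Big(E(q|z)-\frac1k\sum_{i=1}^kD(p_i,q)\Big)\le10\,\omega(k^{-1/2}). \tag{6.5}$$

*In particular, there are $\widehat p_1,\dots,\widehat p_k\in\mathcal P$ and a constant $c$ such that*

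$$\Big|E(q|z)-c-\frac1k\sum_iD(\widehat p_i,q)\Big|\le5\,\omega(k^{-1/2}),\qquad\forall q\in\mathcal P. \tag{6.6}$$

*In every model, a minimiser of $\sum_iD(\widehat p_i,\cdot)$ has error within $10\,\omega(k^{-1/2})$ of the least possible.*

***Proof:*** For Lipschitz $\phi$, the function $(a+b)\phi(b/(a+b))$ is Lipschitz in $(a,b)$. It follows that $m_{p,q}$ depends weakly continuously on $(p,q)\in L_1\times L_1$. Hence $C_{p,q}$ depends continuously on $(p,q)$ in both $L_1[0,1]$ and $L_2[0,1]$. All suprema over $q$ may thus be taken over a countable dense set.

*Reduction to a Lipschitz function.* Put $\epsilon:=\omega(k^{-1/2})$ and $\Lambda:=\epsilon\sqrt k$. Concavity gives $\omega(s)\le\epsilon+\Lambda s$. Define

$$G(p,q):=\inf_{p',q'}\big\{D(p',q')+\Lambda\|C_{p,q}-C_{p',q'}\|_2\big\}.$$

Since $\|\cdot\|_1\le\|\cdot\|_2$ on $[0,1]$, we have

$$0\le D-G\le\epsilon,\qquad |G(p,q)-G(p,q')|\le\Lambda\|C_{p,q}-C_{p,q'}\|_2. \tag{6.7}$$

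*Gaussian comparison.* Fix $p_1,\dots,p_k$. Let $b_1,\dots,b_k$ be independent Brownian bridges on $[0,1]$, and put

$$Y(q):=\sum_i2\int b_i\,dm_{p_i,q}=\sum_i\int(p_i+q)\,b_i\Big(\frac q{p_i+q}\Big).$$

The integrand is zero where $p_i+q=0$. The bridge has covariance $\min(t,t')-tt'$, and standard measures have mean $1/2$. Therefore

$$\mathbb E\,Y(q)Y(q')=\sum_i\Big(\int_0^1C_{p_i,q}C_{p_i,q'}-1\Big),$$

so that $\mathbb E(Y(q)-Y(q'))^2=\sum_i\|C_{p_i,q}-C_{p_i,q'}\|_2^2$. By (6.7) and the Sudakov–Fernique inequality,

$$\mathbb E\sup_q\sum_i\gamma_iG(p_i,q)\le\Lambda\,\mathbb E\sup_qY(q). \tag{6.8}$$

*Pointwise maximisation.* For $\xi\in Z$ and $s\ge0$, define

$$W_\xi(s):=\sum_i(p_i(\xi)+s)\,b_i\Big(\frac s{p_i(\xi)+s}\Big).$$

Each summand is Doob's transformation of a bridge [Doo49]. For $s\le s'$ and $a=p_i(\xi)$, its covariance is

$$(a+s)(a+s')\,\frac s{a+s}\Big(1-\frac{s'}{a+s'}\Big)=as.$$

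Hence $W_\xi$ is a Brownian motion with variance $\sum_ip_i(\xi)$ per unit time. Since $\int q=1$,

$$Y(q)=\int W_\xi(q(\xi))\le\lambda+\int\sup_{s\ge0}\big(W_\xi(s)-\lambda s\big).$$

The right hand side does not involve $q$. By Tonelli's theorem its expectation is $\lambda+k/(2\lambda)$. Taking $\lambda=\sqrt{k/2}$ gives

$$\mathbb E\sup_qY(q)\le\sqrt{2k}. \tag{6.9}$$

Combining (6.4), (6.8) and (6.9), the expected oscillation in (6.5) with $G$ in place of $D$ is at most

$$2\cdot\frac{\sqrt{2\pi}}k\,\Lambda\sqrt{2k}=4\sqrt\pi\,\epsilon.$$

Returning to $D$ adds at most $2\epsilon$, and $4\sqrt\pi+2<10$. This proves (6.5). For the remaining assertions, choose draws whose oscillation is at most its expectation, and let $c$ be the midpoint of the range. □

**Example 6.1** Invariance cannot be omitted from (6.5). Let $Z$ consist of the numbers $1,\dots,m$ and all subsets $S$ of them. Let the distance from $i$ to $S$ be one if $i\notin S$, and let all other distinct points be at distance two. The corresponding transport distance satisfies an inequality of the form (6.3) with $\omega(s)=2s$.

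Take the posterior uniform on the point masses at $1,\dots,m$. Compare the point mass at the empty set with the point mass at the set of numbers drawn. The oscillation is at least $1-k/m$, which tends to one as $m$ grows.

One might hope to do better than (6.6) by constructing the ideal estimates carefully, or by combining their divergences nonlinearly. In general this gains at most a constant factor.

We use Lyapunov's theorem in the following form [DWW51]. Given a measurable $\phi:[0,1]\to[0,1]$ and finitely many integrable functions $g$, there is a set $S$ with $\int_Sg=\int\phi g$ for all of them.

**Theorem 6.3 (Optimality of the rate)** *Let $\omega\ne0$ be continuous, concave and non-decreasing, with $\omega(0)=0$. There is an invariant divergence with modulus $\omega$, obeying the data processing inequality, with the following property. For every $k$ there is a posterior such that, for any $\widehat p_1,\dots,\widehat p_k\in\mathcal P$, some $q,q'\in\mathcal P$ satisfy*

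$$D(\widehat p_i,q)=D(\widehat p_i,q')\quad\forall i,\qquad E(q|z)-E(q'|z)\ge\frac{\omega(k^{-1/2})}{200}. \tag{6.10}$$

***Proof:*** Take $D=\Phi(\mathrm{TV})$, where

$$\Phi(t):=\tfrac12\,\omega(1)\,t+\tfrac12\,\omega\big((t-\tfrac12)_+\big).$$

The function $\Phi$ is strictly increasing, so $D$ is a divergence obeying the data processing inequality. Concavity of $\omega$ gives $|\Phi(t)-\Phi(t')|\le\omega(|t-t'|)$ on $[0,1]$, and hence (6.3).

Put $m=2k$, and divide $Z=[0,1]$ into $2m$ equal intervals $I_{j,\pm}$, $1\le j\le m$. For $x\in\{\pm1\}^m$, let $p_x$ be uniform on $\bigcup_jI_{j,x_j}$. Let the posterior be uniform on these distributions. It arises, for instance, from that prior and an empty sample.

For a set $S$ of measure $1/2$, put $q_S:=2\cdot\mathbf 1_S$. Every density $p$ satisfies

$$\mathrm{TV}(p,q_S)=1-\int_S\min(p,2). \tag{6.11}$$

For $y\in[-1,1]^m$, let $\phi_y$ equal $(1\pm y_j)/2$ on $I_{j,\pm}$. The conditions

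$$\int(\phi_y-\phi_0)\min(\widehat p_i,2)=0,\qquad i=1,\dots,k,$$

are $k$ homogeneous linear equations in $y$. Choose an extreme point $y$ of their solution set in the cube. At least $m-k=k$ of its coordinates are $\pm1$, so $|y|^2\ge k$.

Apply Lyapunov's theorem to $\phi_y$ and to $\phi_0$, with the functions $\min(\widehat p_i,2)$ and the indicators of the intervals. This gives sets $S,S'$ of measure $1/2$. Put $q=q_S$ and $q'=q_{S'}$. By (6.11), the equalities in (6.10) hold, and

$$\mathrm{TV}(p_x,q)=\frac12-\frac{x\cdot y}{4k},\qquad \mathrm{TV}(p_x,q')=\frac12.$$

Since $x$ is symmetric,

$$E(q|z)-E(q'|z)=\tfrac12\,\mathbb E\,\omega\Big(\frac{(x\cdot y)_+}{4k}\Big).$$

We have $\mathbb E(x\cdot y)^4\le3|y|^4$. The Paley–Zygmund inequality and symmetry therefore give $x\cdot y\ge\sqrt k/2$ with probability at least $3/32$. On this event, concavity bounds the integrand below by $\omega(k^{-1/2})/8$. The difference of errors is thus at least $\frac3{512}\omega(k^{-1/2})$. □

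# 7 Summary and Conclusions

The Projected Average Theorem separates inference from the choice of a model. We have found how large the intermediate object must be for a general invariant divergence.

- An exact continuous summary of polynomial size exists precisely for polynomials in the integrals $\int p^\delta q^{1-\delta}\log^j(p/q)$. Degree $r$ requires of order $N^r$ numbers.
- For these divergences, posterior averages are minimal among all continuous summaries, up to a bounded number of coordinates.
- A summary of size $o(N^2)$ forces an exact projection formula on finitely many copies of the sample space. The smallest case, of order one, consists of the $\delta$-divergences.
- For every continuous invariant divergence, $k$ ideal estimates serve all models with error of order $\omega(k^{-1/2})$. This order cannot be improved over the class of divergences with modulus $\omega$.

The exact classification is formulated on finite sample spaces, and it does not describe the divergences whose summaries are finite but of superpolynomial size. The approximate theorem holds on general sample spaces, but it concerns bounded divergences and additive error.
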